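# Logarithmic Iteration Complexity and Global Optimality for Exact Sparse Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse spectral clustering embeds $n$ points in $\mathbb R^k$ by minimizing $\langle L,UU^\top\rangle+\lambda\|UU^\top\|_1$ over matrices $U$ with orthonormal columns. The manifold proximal linear method (ManPL) and its successors are known to reach an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. We improve both the rate and the conclusion in terms of the number $r$ of eigenvalues of $L$ that lie below the $k$-th one or in a window above it, of width proportional to $\lambda n$.

When $r=k$, ManPL converges linearly from the spectral embedding to the global minimizer, at a dimension-free rate. For any $r$, after a Gaussian perturbation of size $\sigma$, ManPL needs $\mathrm{poly}(n,1/\sigma)^{rk}\log(1/\epsilon)$ iterations, and a refinement method finds a global minimizer within a bound of the same form. No constraint qualification or error bound is assumed. The iteration bound extends to multiple kernels. The window $4\lambda n$ used for global optimality is best possible up to a factor of four, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

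## 1 Introduction

Spectral clustering (SC) groups data by the rows of the matrix $U$ formed by the lowest $k$ eigenvectors of a graph Laplacian [NJW02]. For well separated groups, $UU^\top$ is nearly block diagonal. Sparse spectral clustering (SSC) encourages this pattern with an $\ell_1$ penalty [LYL16], and its multiple kernel version is used for single-cell data [PZ18]. The penalty turns an eigenvalue problem into a nonsmooth, nonconvex one. ManPL was introduced in [MPL19; Wan+22] to treat this problem without relaxation. Theorems 4.1 and 4.2 of [MPL19] show that its limit points are stationary and that $O(\epsilon^{-2})$ iterations give an $\epsilon$-stationary point.

Two gaps separate this guarantee from what is known for SC. First, each additional digit of accuracy multiplies the bound by one hundred. Second, a stationary point need not solve the model. Local theory does not readily fill either gap. A block diagonal projector can have order $n^2$ zero entries on a manifold of dimension less than $nk$, so the usual nondegeneracy conditions fail at the points of interest.

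**Our Contribution.** We show that, at low objective values, the nonconvexity of SSC is confined to $rk$ directions, where $r$ is a threshold rank of the Laplacian. This has three consequences.

1. If the $k$-th eigengap is at least $4\lambda n$, ManPL converges linearly to the global minimizer (Theorem 4.1). This result is deterministic.
2. With no eigengap, the smoothed iteration complexity of ManPL is logarithmic in $1/\epsilon$ on every instance, including those with several kernels (Theorem 4.2). The constant is polynomial in $n$ when $r$ and the number of kernels are bounded.
3. A refinement method solves every single kernel instance globally (Theorem 4.3). For bounded $r$, its cost is polynomial in $n$ and $1/\epsilon$ in the worst case, and in $n$ and $\log(1/\epsilon)$ in the smoothed model.

These results concern the clustering model, with any convex Lipschitz penalty on $UU^\top$. We do not claim a better worst-case exponent for arbitrary composite problems. Without an eigengap, the logarithmic bounds refer to the perturbed input.

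**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the algorithms and their guarantees. Section 5 applies them to dense graphs and proves a hardness result. The remaining proofs are in the appendix.

## 2 Existing Methods

Earlier guarantees fall into three groups.

1. *Modified models.* One can replace the set of projectors by its convex hull [LYL16; PZ18], or smooth the penalty [Lu+18]. In general this changes the solutions.
2. *Global bounds for the exact model.* ManPL extends the manifold proximal gradient method [Che+20] along the lines of [DP19]. The inexact method of [Zhe+25] keeps the $O(\epsilon^{-2})$ outer bound, and [Zhe+25; He+25] obtain $O(\epsilon^{-3})$ first-order complexity. For additive problems satisfying a compatibility condition, a single-loop method attains $O(\epsilon^{-2})$ [SDH26]. All these bounds concern stationarity.
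3. *Local rates.* Convergence of the whole sequence and asymptotic rates follow from Kurdyka–Łojasiewicz assumptions [He+25]. For penalties on $U$ itself, superlinear convergence is known under transversality and second-order conditions [CH26]. These results do not give a logarithmic bound with constants polynomial in $n$.

Several ideas below come from elsewhere. Smoothed analysis is due to [ST04]. It gives logarithmic bounds for gradient descent on certain classes of smooth functions [CC26]. Qualitative regularity under generic linear perturbations is studied in [DIL16]. Threshold rank and the enumeration of a low eigenspace come from [Kol11; ABS15]. Low-dimensional nonconvexity is exploited for quadratic programs in [Vav92] and, in a smoothed model, for quasi-concave minimization in [KN07].

Lemma A.1(b) is a residual version of the curvature inequality in [Vu+13]. Lemma A.2 combines Minty's parametrization, McShane's extension and the Hardy–Littlewood maximal inequality. Our convex subproblem uses a sharp augmented Lagrangian [RW98].

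## 3 The Exact Model and Its Threshold Rank

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm and $\mathbb S^n$ for the symmetric matrices. Let $1\le k<n$ and $\mathrm{St}=\{U\in\mathbb R^{n\times k}:U^\top U=I\}$. Throughout, $P=UU^\top$, $P'=U'U'^\top$, and so on. The eigenvalues of $L\in\mathbb S^n$ are $\mu_1(L)\le\dots\le\mu_n(L)$.

Given $L_1,\dots,L_q\in\mathbb S^n$ and $w$ in the probability simplex, put $L(w)=\sum_jw_jL_j$. We consider

$$\min_{U\in\mathrm{St},\,w}\ F(U,w)=\langle L(w),UU^\top\rangle+h(UU^\top)+\xi\sum_{j=1}^qw_j\log w_j. \tag{3.1}$$

Here $\xi>0$, and $h:\mathbb S^n\to\mathbb R$ is convex and $\omega$-Lipschitz with $\omega>0$. Up to an additive constant, the model of [MPL19] is the case

$$h=\lambda\|\cdot\|_1,\qquad \omega=\lambda n.$$

The optimal weights for a given $U$ are $w_j(U)\propto\exp(-\langle L_j,P\rangle/\xi)$. Write $F(U)=F(U,w(U))$ and $F^*=\min F$. When $q=1$ we write $L=L_1$.

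**Definition 3.1.** For $s>0$, the *threshold rank* is

$$r(s)=\max_w\ \#\{i:\mu_i(L(w))<\mu_k(L(w))+s\}.$$

Thus $k\le r(s)\le n$. For one kernel, $r(s)=k$ means that the $k$-th eigengap is at least $s$. The probabilistic statements use the following input model.

**Assumption 3.1.** $L_j=L_j^0+V_j$, where the $L_j^0\in\mathbb S^n$ are arbitrary and the $V_j\in\mathbb S^n$ are independent, with density proportional to $\exp(-|V|^2/2\sigma^2)$.

Let $K\ge4$ be any upper bound on $n$, $q$, $\omega^{\pm1}$, $\xi^{-1}$, $\sigma^{\pm1}$, $\|L_j^0\|$ and $t^{\pm1}$, where $t$ is the step size below. All constants in $O(\cdot)$ are absolute, and $x\lesssim y$ means $x\le K^{O(1)}y$. We take $0<\epsilon\le1$.

## 4 Proximal Linear Method and Global Refinement

### 4.1 The ManPL Algorithm

For a fixed matrix $L$, let $\phi(X)=\langle L,X\rangle+h(X)$. The ManPL direction at $U$ is

$$D=\arg\min_{U^\top D+D^\top U=0}\ \phi(P+UD^\top+DU^\top)+\frac{|D|^2}{2t}. \tag{4.1}$$

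As in [MPL19], $U$ is *$\epsilon$-stationary* if $|D|\le\epsilon$. Define $\pi(U)\ge0$ by letting $\pi(U)^2$ be $\phi(P)$ minus the optimal value of (4.1). Let $\theta(U)$ be the largest eigenvalue of $U^\top LU$. Both depend on $U$ only through $P$. Unless another matrix is specified, they are computed with $L=L(w(U))$.

We use the polar retraction: $\mathrm{polar}(X)$ is a nearest point to $X$ in $\mathrm{St}$.

**Algorithm 1: ManPL** [MPL19]

Input: $U_0\in\mathrm{St}$ and $t>0$. For $i=0,1,\dots$:

- Set $w=w(U_i)$ and compute $D_i$ from (4.1) with $L=L(w)$.
- Take the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $F(\mathrm{polar}(U_i+\alpha D_i),w)\le F(U_i,w)-\alpha|D_i|^2/(2t)$.
- Set $U_{i+1}=\mathrm{polar}(U_i+\alpha D_i)$.

### 4.2 Convergence Analysis of ManPL

The analysis starts from four lemmas. The first two describe one iteration. The other two locate the nonconvexity. Put

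$$\ell=2\big(\max_j\|L_j\|+\omega\big),\qquad \kappa=(1+4t\ell)^{-2}.$$

**Lemma 4.1.** *(Certificate) For every $L$ and $U$ there is $Y\in\mathbb S^n$ with $|Y|\le\omega$ for which the following holds. With $M=L+Y$, $\Omega=U^\top MU$ and $R=MU-U\Omega$, we have $D=-2tR$, $\eta:=\pi(U)^2-2t|R|^2\ge0$, and*

$$\phi(X)\ge\phi(P)-\eta+\langle M,X-P\rangle\qquad(X\in\mathbb S^n). \tag{4.2}$$

*In particular, $|D|^2\le2t\pi(U)^2$.*

**Lemma 4.2.** *(Sufficient decrease) Algorithm 1 satisfies $F(U_{i+1})\le F(U_i)-\kappa\pi(U_i)^2$ and $|U_{i+1}-U_i|\le2|D_i|$.*

Summing this decrease recovers the known $O(\epsilon^{-2})$ bound.

**Lemma 4.3.** *For every $U\in\mathrm{St}$, with $L=L(w(U))$,*

$$\theta(U)\le\mu_k(L)+\sqrt2\,\omega+F(U)-F^*.$$

**Lemma 4.4.** *(Convexity outside a subspace) Let $\Pi$ be an orthogonal projector. Suppose that $b\in\mathbb R$ and $\gamma,\Lambda>0$ satisfy*

$$\theta(U)\le b,\qquad L+\Lambda\Pi\succeq(b+2\omega+\gamma)I.$$

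*Let $C=\max\{1,1/(t\gamma)\}$. Then for every $X=U+\Delta\in\mathbb R^{n\times k}$,*

$$\phi(XX^\top)\ge\phi(P)+\langle\Omega,X^\top X-I\rangle+\frac\gamma2|\Delta|^2-\Lambda|\Pi\Delta|^2-C\pi(U)^2. \tag{4.3}$$

We first treat the case of an eigengap, which needs no perturbation.

**Theorem 4.1.** *Let $q=1$ and $g=\mu_{k+1}(L)-\mu_k(L)\ge4\omega$. Then (3.1) has a unique optimal projector $P^*$. Started at the SC solution, Algorithm 1 satisfies*

$$\frac g8|P_i-P^*|^2\le F(U_i)-F^*\le\frac{2\omega^2}{g}\Big(1-\kappa\min\{1,tg/2\}\Big)^i.$$

*For $t=1/\ell$, every iterate with $i\ge(100\ell/g)\log(4/\epsilon)$ is $\epsilon$-stationary.*

Without a gap, there can be many stationary points of low value. The next result bounds the size of the nearly stationary set at all scales simultaneously. Its exponent involves $rk$ rather than the dimension of the manifold.

**Proposition 4.1.** *Under Assumption 3.1, the following holds with probability at least $1-1/K$. We have $\max_j|L_j|\lesssim1$, and for all $\Gamma\ge0$ and $\rho>0$ the set*

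$$\mathcal C(\Gamma,\rho)=\{UU^\top:\ F(U)\le F^*+\Gamma+\omega/20,\ \ \pi(U)\le\rho\}$$

*is covered by $K^{O(rk+q)}$ balls of radius $K^{O(1)}\rho$, where $r=r(4\omega+\Gamma)$.*

**Theorem 4.2.** *Under Assumption 3.1, with probability at least $1-1/K$, the following holds for every starting point $U_0$ and every $\epsilon$. With $r=r(4\omega+F(U_0)-F^*)$, Algorithm 1 satisfies*

$$\#\{i\ge0:|D_i|>\epsilon\}\le K^{O(rk+q)}\log(2/\epsilon).$$

*Moreover $\sum_i|U_{i+1}-U_i|\le K^{O(rk+q)}$, and $(U_i,w(U_i))$ converges to a stationary point of (3.1).*

The starting point may depend on the perturbed data. For $q=1$ and the SC start, $F(U_0)-F^*\le h(P_0)-h(P^*)\le\sqrt{2k}\,\omega$. In that case one can take $r=r((4+\sqrt{2k})\omega)$.

### 4.3 A Global Algorithm and Its Analysis

Let $q=1$, $\mu_i=\mu_i(L)$ and $r=r(4\omega)$. Let $\Pi$ project onto the lowest $r$ eigenvectors of $L$, and set

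$$\Lambda=\mu_k-\mu_1+4\omega,\qquad B=18(\Lambda/\omega)\big(1+\sqrt k\,\ell\big)^{1/2}.$$

Let $\mathcal O$ be an $\omega/8$-net contained in

$$\{\Omega\in\mathbb S^k:(\mu_1-\omega)I\preceq\Omega\preceq(\mu_k+5\omega/2)I\}.$$

Projecting a grid onto this convex set gives such a net with $K^{O(k^2)}$ elements. For $\Omega\in\mathcal O$ and $Z\in\Pi\mathbb R^{n\times k}$, define on $\mathbb R^{n\times k}$

$$\Psi_{\Omega,Z}(X)=\phi(XX^\top)-\langle\Omega,X^\top X-I\rangle+\frac\omega4|X^\top X-I|+\Lambda|\Pi X-Z|^2. \tag{4.4}$$

The unsquared penalty absorbs the error in the multiplier $\Omega$. Hence $\mathcal O$ never needs to be refined, even when the true multiplier is not unique.

**Lemma 4.5.** *Each $\Psi_{\Omega,Z}$ is $\omega/2$-strongly convex. For every global minimizer $U^*$ there is $\Omega\in\mathcal O$ with the following property. If $|Z-\Pi U^*|\le\delta$ and $\Psi_{\Omega,Z}(X)\le\min\Psi_{\Omega,Z}+\Lambda\delta^2$, then $U=\mathrm{polar}(X)$ satisfies*

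$$|U-U^*|\le B\delta,\qquad F(U)-F^*\le B^2\delta^2.$$

Let $d(U,U')=\min_Q|\Pi(U'-UQ)|$, the minimum being over orthogonal $k\times k$ matrices. One singular value decomposition computes it.

**Algorithm 2: Global Refinement**

Start with $\mathcal L_0=\{U_0\}$ for any $U_0\in\mathrm{St}$. For $i=1,2,\dots$, put $\rho_i=2^{-i}\sqrt k$ and $\delta=\rho_i/B$:

- For each $\bar U\in\mathcal L_{i-1}$, take a grid in $\Pi\mathbb R^{n\times k}$ that is a $\delta$-net of the ball of radius $4\rho_i$ about $\Pi\bar U$.
- For each grid point $Z$ and each $\Omega\in\mathcal O$, minimize (4.4) to accuracy $\Lambda\delta^2$. The polar factors of the results are the candidates.
- If $\rho_i\le\epsilon$, return the candidate of least value.
- Discard candidates whose value exceeds the least by more than $\rho_i^2$. Let $\mathcal L_i$ be a maximal subset of the rest with pairwise distances $d>\rho_i$.

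**Theorem 4.3.** *Let $q=1$ and $r=r(4\omega)$. On every instance, Algorithm 2 returns $U$ with $F(U)\le F^*+\epsilon^2$.*

*(a) If $K$ bounds $n$, $\omega^{\pm1}$ and $\|L\|$, it solves at most $K^{O(rk)}\epsilon^{-rk}$ convex programs.*

*(b) Under Assumption 3.1, with probability at least $1-1/K$, it solves at most $K^{O(rk)}\log(2/\epsilon)$ convex programs, for every $\epsilon$.*

By strong convexity, the minimizer of (4.4) has norm $K^{O(1)}$. The ellipsoid method therefore solves each program with $\mathrm{poly}(n,\log(K/\epsilon))$ arithmetic operations and evaluations of $h$ and its subgradients. By Lemmas 4.1 and 4.2, the output is also $\sqrt{2t/\kappa}\,\epsilon$-stationary.

## 5 Application to Dense Similarity Graphs

In this section $q=1$ and $h=\lambda\|\cdot\|_1$. Let $S\in[0,1]^{n\times n}$ be a symmetric similarity matrix with degrees $d_i$, and let $G_{ij}=S_{ij}/\sqrt{d_id_j}$.

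**Corollary 5.1.** *Suppose that all $d_i\ge cn$, that the $k$-th largest eigenvalue of $G$ is $\nu>0$, and that $L=I-G+V$ with*

$$(4+\sqrt{2k})\lambda n+2\|V\|\le\nu/2.$$

*Then $r((4+\sqrt{2k})\omega)\le4/(c\nu^2)$.*

*Proof.* We have $|G|^2\le\sum_{ij}S_{ij}/(d_i\,cn)=1/c$. By Weyl's inequality, each eigenvalue counted by the threshold rank corresponds to an eigenvalue of $G$ greater than $\nu/2$. ∎

For fixed $c$, $\nu$ and $k$, the constants in Theorem 4.2 (from the SC start) and Theorem 4.3 are therefore polynomial in $K$. This holds even when $\mu_k=\mu_{k+1}$. The next result shows that the window must have width of order $\lambda n$.

**Proposition 5.1.** *Fix $0<c<1$. Approximating $F^*$ within $1/(4n^3)$ is NP-hard for $k=1$ on normalized Laplacians of dense graphs with $r(c\omega)=1$. The reduction tolerates any perturbation with $\|V\|\le1/(8n^3)$.*

*Proof.* Independent set is NP-hard in cubic graphs [GJ79]. So it is NP-hard to decide whether the complement of a cubic graph has clique number $m\ge s$, for given $2\le s\le n$. Let $S$ be the adjacency matrix of this complement, and put

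$$L=I-\frac S{n-4},\qquad\lambda=\frac1{n-4}\Big(1-\frac1{s-1/2}\Big).$$

The Motzkin–Straus theorem [MS65] states that $\max_{\|x\|_1=1}x^\top Sx=1-1/m$. Thus every unit vector $u$ satisfies

$$F(u)-1\ge\frac{\|u\|_1^2}{n-4}\Big(\frac1m-\frac1{s-1/2}\Big),$$

with equality for the normalized indicator of a maximum clique. Since $\|u\|_1\ge1$, we get $F^*\le1-1/(2n^3)$ if $m\ge s$, and $F^*\ge1+1/(2n^3)$ otherwise.

On the orthogonal complement of the constant vector, the eigenvalues of $S$ lie in $[-4,2]$. Also $1/3\le\omega<n/(n-4)$. Hence $\mu_2-\mu_1\ge(1-6/n)\omega>c\omega$ for large $n$. A perturbation changes each objective value and each eigenvalue by at most $\|V\|$, so both conclusions persist. ∎

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm has the running time of Theorem 4.3 with $4\omega$ replaced by $c\omega$ for some $c<1$. Since $r\le n$, the dependence on $r$ cannot be made polynomial either.

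## 6 Conclusion

The low spectrum of the Laplacian controls the difficulty of exact sparse spectral clustering. With an eigengap of $4\lambda n$, ManPL finds the global minimizer at a linear rate. Without a gap, bounded threshold rank gives a logarithmic smoothed iteration bound and global solvability, both with polynomial constants. We have not optimized the exponents or tested Algorithm 2 numerically. The best window constant, which lies between 1 and 4, remains open, and our global results cover only one kernel.

## A Preliminaries

**Lemma A.1.** *Let $U,U'\in\mathrm{St}$ and $H=P'-P$.*

*(a) After multiplying $U'$ on the right by an orthogonal matrix, $\Delta=U'-U$ satisfies*

$$|\Delta|\le|H|\le\sqrt2|\Delta|,\qquad HU'=\Delta+\tfrac12U\Delta^\top\Delta.$$

*We then call $U'$ aligned with $U$.*

*(b) Let $U_\perp$ complete $U$ to an orthogonal matrix. If $M\in\mathbb S^n$ satisfies $\lambda_{\min}(U_\perp^\top MU_\perp)-\lambda_{\max}(U^\top MU)\ge s$, then*

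$$\langle M,H\rangle\ge\tfrac s2|H|^2-\sqrt2\,|(I-P)MU|\,|H|.$$

*Proof.* (a) Rotate $U'$ so that $U^\top U'$ is symmetric with eigenvalues $c_i\in[0,1]$. Then $|\Delta|^2=2\sum(1-c_i)$, $|H|^2=2\sum(1-c_i^2)$ and $\Delta^\top\Delta=2(I-U^\top U')$. Finally, $HU'=U'-UU^\top U'$.

(b) In the basis $(U,U_\perp)$, the first diagonal block of $H$ is negative semidefinite with trace $-|H|^2/2$. The second is positive semidefinite with trace $|H|^2/2$. The off-diagonal part of $M$ has norm $\sqrt2|(I-P)MU|$. ∎

**Lemma A.2.** *Let $E$ be a subspace of dimension $p\ge1$ of a Euclidean space, and write $x_E$ for the projection of $x$ onto $E$. Let $A\ge\max\{2,p,1/\tau\}$. Let $\mathcal T$ be a set of triples $(x,v,\pi)$ with $|x|,|v|\le A$ and $\pi\ge0$, any two of which satisfy*

$$\langle v-v',x-x'\rangle\ge A^{-1}|x-x'|^2-A|(x-x')_E|^2-A(\pi+\pi')^2. \tag{A.1}$$

*Let $v\sim N(0,\tau^2I)$ and $0<\beta<1$. With probability at least $1-\beta$, for every $\rho>0$ the set $\{x:(x,v,\pi)\in\mathcal T\text{ for some }\pi\le\rho\}$ is covered by at most $(72A^6)^p/\beta$ balls of radius $3A\rho$.*

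*Proof.* For $\rho>1$ one ball suffices, so let $\rho\le1$. We may replace $\mathcal T$ by its closure. Condition on $v-v_E$, and keep only the triples with this component. If there are none, there is nothing to prove.

Associate with each triple the point $z=v_E+Ax_E\in E$. By (A.1),

$$\langle z-z',x-x'\rangle\ge A^{-1}|x-x'|^2-A(\pi+\pi')^2.$$

It follows that

$$|x-x'|\le A(|z-z'|+\pi+\pi'),\qquad |v-v'|\le2A^2(|z-z'|+\pi+\pi'). \tag{A.2}$$

In orthonormal coordinates on $E$, define $T:E\to E$ by

$$T_a(y)=\inf\{v'_a+2A^2(|y-z'|+\pi')\},$$

where the infimum runs over the retained triples. Each $T_a$ is $2A^2$-Lipschitz. By (A.2), every retained triple satisfies $|T_a(z)-v_a|\le2A^2\pi$.

Let $\nu$ be the image under $T$ of Lebesgue measure on the ball of radius $2A^2$ in $E$. Let $\nu^*(y)=\sup_{s>0}\nu(B(y,s))/\mathrm{vol}\,B(y,s)$. The Hardy–Littlewood inequality states that $\mathrm{vol}\{\nu^*>u\}\le3^p\nu(E)/u$. Here $\nu(E)\le(4A^2)^p$, and $v_E$ has density at most $A^p$. So with probability at least $1-\beta$,

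$$\nu^*(v_E)\le(12A^3)^p/\beta.$$

Fix such a $v$. Among the triples $(x,v,\pi)$ with $\pi\le\rho$, choose a maximal family whose points $z_1,\dots,z_N$ are at least $\rho$ apart. The open balls $B(z_i,\rho/2)$ are disjoint and lie in the ball of radius $2A^2$. The map $T$ sends them into $B(v_E,3A^3\rho)$. Hence

$$N\le(6A^3)^p\nu^*(v_E)\le(72A^6)^p/\beta.$$

By maximality and (A.2), the balls $B(x_i,3A\rho)$ cover the required set.

Finally, the set of $v$ admitting a larger separated family for some $\rho\in(0,1]$ is the projection of a $\sigma$-compact set. It is therefore measurable, and Fubini's theorem removes the conditioning. ∎

## B Proofs

### B.1 Convergence Analysis of ManPL

**Proof of Lemma 4.1.** Put $\Xi=UD^\top+DU^\top$. Optimality in (4.1) gives $Y\in\partial h(P+\Xi)$ such that the tangent projection of $2MU$ equals $-D/t$. Since $U^\top MU$ is symmetric, this projection is $2R$. Thus $D=-2tR$ and $U^\top D=0$, so

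$$\langle M,\Xi\rangle=-4t|R|^2,\qquad\phi(P+\Xi)=\phi(P)-\pi(U)^2-2t|R|^2.$$

The subgradient inequality for $M\in\partial\phi(P+\Xi)$ is now (4.2). Taking $X=P$ gives $\eta\ge0$. ∎

**Proof of Lemma 4.2.** Drop the iteration index. Let $W=U+\alpha D$, and let $P^+$ be the projector onto its range. Since $W^\top W=I+\alpha^2D^\top D$, the matrix $WW^\top-P^+$ is positive semidefinite with trace $\alpha^2|D|^2$. Also $WW^\top=P+\alpha\Xi+\alpha^2DD^\top$. So $P^+-P-\alpha\Xi$ has nuclear norm at most $2\alpha^2|D|^2$.

The function $\phi$ is convex and $\ell/2$-Lipschitz in the nuclear norm. Therefore

$$\phi(P)-\phi(P^+)\ge\alpha\pi^2+\frac{\alpha|D|^2}{2t}-\ell\alpha^2|D|^2.$$

Every $\alpha\le\min\{1,1/(2t\ell)\}$ passes the line search, so the accepted $\alpha$ is at least $(1+4t\ell)^{-1}$. For this $\alpha$, the acceptance test gives $\ell\alpha^2|D|^2\le2t\ell(\phi(P)-\phi(P^+))$. Hence $\phi(P)-\phi(P^+)\ge\kappa\pi^2$. Updating $w$ can only lower $F$ further. Finally, the nearest point property gives $|\mathrm{polar}(W)-W|\le\alpha|D|$. ∎

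**Proof of Lemma 4.3.** Rotate $U$ so that its last column $u$ satisfies $u^\top Lu=\theta(U)$. The span of the lowest $k$ eigenvectors of $L$ contains a unit vector $u'$ orthogonal to the other $k-1$ columns. Replace $u$ by $u'$ and keep $w$ fixed. Since $|u'u'^\top-uu^\top|\le\sqrt2$, we obtain $F^*\le F(U)-\theta(U)+\mu_k(L)+\sqrt2\omega$. ∎

**Proof of Lemma 4.4.** Expanding both sides verifies

$$\langle M,XX^\top-P\rangle=\langle\Omega,X^\top X-I\rangle+2\langle R,\Delta\rangle+\langle\Delta,M\Delta-\Delta\Omega\rangle.$$

We have $M\succeq(b+\omega+\gamma)I-\Lambda\Pi$ and $\Omega\preceq(b+\omega)I$. So the last term is at least $\gamma|\Delta|^2-\Lambda|\Pi\Delta|^2$. Now use (4.2) together with

$$2|R||\Delta|\le\frac\gamma2|\Delta|^2+\frac2\gamma|R|^2,\qquad\eta+\frac2\gamma|R|^2\le C\pi(U)^2.\qquad∎$$

**Proof of Theorem 4.1.** Let $F(U)\le F(U_0)$ and $e=\langle L,P-P_0\rangle$. Lemma A.1(b) at $U_0$, with $M=L$, gives

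$$\frac g2|P-P_0|^2\le e\le\omega|P-P_0|.$$

Hence $|P-P_0|\le2\omega/g$ and $e\le2\omega^2/g\le g/8$. Applying the first of these bounds to a minimizer gives $F(U_0)-F^*\le2\omega^2/g$.

By Cauchy interlacing, the eigenvalues of $U^\top LU$ exceed $\mu_1,\dots,\mu_k$ by nonnegative amounts that sum to $e$. Likewise, those of $U_\perp^\top LU_\perp$ fall short of $\mu_{k+1},\dots,\mu_n$ by nonnegative amounts that sum to $e$. So Lemma A.1(b) applies to the matrix $M$ of Lemma 4.1 with $s=g/4\le g-2e-2\omega$. By (4.2), every $U'\in\mathrm{St}$ satisfies

$$F(U')\ge F(U)-\eta+\frac g8|P'-P|^2-\sqrt2|R|\,|P'-P|. \tag{B.1}$$

Minimizing the right side over $|P'-P|$ yields

$$F(U)-F^*\le\eta+4|R|^2/g\le\max\{1,2/(tg)\}\,\pi(U)^2.$$

Lemma 4.2 now gives the stated contraction. It also shows that $\pi=0$ at a minimizer, where (B.1) gives quadratic growth and uniqueness.

For $t=1/\ell$ we have $\kappa=1/25$ and $g\le\ell$. Thus

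$$|D_i|^2\le(2t/\kappa)(F(U_i)-F^*)\le16\exp(-ig/(50\ell)),$$

which proves the last assertion. ∎

**Proof of Proposition 4.1.** Let $\zeta\le\min\{1,\omega/32\}$ be a negative power of $K$, to be fixed in Step 2. Put $\tau=\zeta/(8K^2)$.

*Step 1: a small common perturbation.* Since $q\tau^2\le\sigma^2$, the covariance matrix $\sigma^2I_q-\tau^2\mathbf 1\mathbf 1^\top$ is positive semidefinite. We may therefore write $L_j=\hat L_j-V$, where $V\sim N(0,\tau^2I)$ on $\mathbb S^n$ is independent of $(\hat L_j)_j$.

By Markov's inequality, each of the events $\max_j|\hat L_j|\lesssim1$ and $|V|\le\zeta/2$ fails with probability at most $1/(4K)$. The exponent in the first event does not depend on $\zeta$. Condition on $(\hat L_j)_j$ in that event. Note that $w(U)$ does not depend on $V$.

For $|V|\le1$, the oscillation of $F$ is $\lesssim1$, so only $\Gamma\lesssim1$ needs to be considered. A *cell* is a pair $(a,\bar L)$, where:

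- $a\lesssim1$ is a positive multiple of $\omega/8$;
- $\bar L$ belongs to a fixed $\zeta/2$-net of $\{\hat L(w)\}$ of size $K^{O(q)}$.

There are $K^{O(q)}$ cells. For a cell, put $b=\mu_k(\bar L)+a+\zeta$ and $\gamma=\omega/4$. Let $\Pi$ project onto the eigenvectors of $\bar L$ with eigenvalue less than $b+2\omega+\gamma+\zeta$, and let $\bar r$ be its rank.

Let $\mathcal T$ consist of all triples $(P,V,\pi(U))$ such that

$$|V|\le\zeta/2,\qquad|\hat L(w(U))-\bar L|\le\zeta/2,\qquad\theta(U)\le b,\qquad\pi(U)\le\zeta.$$

Here $V$ ranges over all admissible matrices, and $\theta,\pi$ are computed with $L=\hat L(w(U))-V$. Thus $\mathcal T$ does not depend on the realized $V$.

Since $|L-\bar L|\le\zeta$, Lemma 4.4 applies to all these triples with one $\Lambda\lesssim1$ that does not depend on $\zeta$. Adding (4.3) for two triples gives

$$\langle L-L',H\rangle\ge\gamma|\Delta|^2-2\Lambda|\Pi\Delta|^2-C(\pi^2+\pi'^2), \tag{B.2}$$

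where $H=P'-P$ and $\Delta=U'-U$, for any choice of representatives $U,U'$.

*Step 2: localization.* Put $\chi=\sqrt{\gamma/(36\Lambda)}$. The left side of (B.2) is at most $2\zeta\sqrt{2k}$. Hence $|\Pi\Delta|\le\zeta$ implies $|H|^2\le4|\Delta|^2\lesssim\zeta$. Fix $\zeta=K^{-O(1)}$ so small that this implies $|H|\le\chi$.

Choose a representative $U$ for each triple. The matrices $\Pi U$ lie in a ball of radius $\sqrt k$ in a space of dimension $\bar rk$. So $\mathcal T$ splits into $K^{O(\bar rk)}$ classes, in each of which the projectors are within $\chi$ of one another.

*Step 3: reduction to $\bar rk+q$ directions.* Fix a projector $\bar P$ in a class. For two triples of this class, use aligned representatives. Lemma A.1(a) gives

$$|\Pi\Delta|\le|\Pi HP'|+\tfrac12|\Delta|^2\le|\Pi H\bar P|+\tfrac32\chi|H|.$$

By the choice of $\chi$, the right side of (B.2) is at least

$$\frac\gamma4|H|^2-4\Lambda|\Pi H\bar P|^2-C(\pi+\pi')^2.$$

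The softmax map is 1-Lipschitz, so the left side is at most

$$\langle V'-V,H\rangle+\xi^{-1}\sum_j\langle\hat L_j,H\rangle^2.$$

Let $E\subset\mathbb S^n$ be the orthogonal complement of the common kernel of the maps $H\mapsto\Pi H\bar P$ and $H\mapsto\langle\hat L_j,H\rangle$. If it is zero, replace it by any line. Then $\dim E\le\bar rk+q$, and the class satisfies (A.1) with $A=K^{O(1)}$.

Apply Lemma A.2 to each class. Take $1/\beta$ to be $2K$ times the number of cells times the number of classes in that cell. With probability at least $1-1/(2K)$, all the resulting covering statements hold. Each cell then contributes $K^{O(\bar rk+q)}$ balls. The total failure probability is at most $1/K$.

*Step 4: the realized instance.* If $\rho>\zeta$, one ball of radius $\sqrt k\lesssim\rho$ suffices. Otherwise, let $a$ be the least multiple of $\omega/8$ with $a\ge3\omega/2+\Gamma$.

Take $P\in\mathcal C(\Gamma,\rho)$, put $L=L(w(U))$, and choose a net point $\bar L$ within $\zeta/2$ of $\hat L(w(U))$. Since $\sqrt2+1/20<3/2$, Lemma 4.3 gives $\theta(U)\le b$. So $(P,V,\pi(U))$ belongs to the set $\mathcal T$ of this cell. By Weyl's inequality, every $i\le\bar r$ satisfies

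$$\mu_i(L)<\mu_k(L)+a+9\omega/4+4\zeta\le\mu_k(L)+4\omega+\Gamma.$$

Hence every cell that is needed has $\bar r\le r(4\omega+\Gamma)$. Summing over these cells completes the proof. ∎

**Proof of Theorem 4.2.** Work on the event of Proposition 4.1. Then $1/\kappa\lesssim1$. Also $\pi\lesssim1$ everywhere, because $\phi$ is $K^{O(1)}$-Lipschitz.

The function $y\mapsto-\xi\log\sum_je^{-y_j/\xi}$ has a $1/\xi$-Lipschitz gradient. Therefore

$$F(U')\ge F(U',w(U))-\frac1{2\xi}\sum_j\langle L_j,P'-P\rangle^2.$$

Apply Lemma 4.4 to aligned representatives, with $\Pi=I$, $b=\|L\|$, $\gamma=\omega$ and $\Lambda=2\|L\|+3\omega$. Exchanging the roles of $U$ and $U'$ then gives

$$|F(U)-F(U')|\lesssim|P-P'|^2+\pi(U)^2+\pi(U')^2. \tag{B.3}$$

Fix $\rho>0$ and consider the iterates with $\rho/2<\pi(U_i)\le\rho$. Their projectors lie in $\mathcal C(F(U_0)-F^*,\rho)$. By (B.3), those in one covering ball have values in an interval of length $\lesssim\rho^2$. The values $F(U_i)$ never increase, and each of these iterations lowers them by at least $\kappa\rho^2/4$. So each ball contains $K^{O(1)}$ such iterates, and

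$$\#\{i:\rho/2<\pi(U_i)\le\rho\}\le K^{O(rk+q)}. \tag{B.4}$$

If $|D_i|>\epsilon$, then $\epsilon/\sqrt{2t}<\pi(U_i)\lesssim1$. Summing (B.4) over the dyadic values of $\rho$ in this range proves the iteration bound. Since $|U_{i+1}-U_i|\lesssim\pi(U_i)$, summing $\rho$ times (B.4) over all dyadic $\rho\lesssim1$ proves the length bound.

Thus $U_i\to U_\infty$, $D_i\to0$ and $w(U_i)\to w(U_\infty)$. The bounded matrices $Y_i$ of Lemma 4.1 have a limit point $Y\in\partial h(P_\infty)$, and

$$(I-P_\infty)\big(L(w(U_\infty))+Y\big)U_\infty=0.$$

Together with the optimality of $w(U_\infty)$, this is stationarity for (3.1). ∎

### B.2 Analysis of the Global Algorithm

**Proof of Lemma 4.5.** Write $h$ and the Frobenius norm as suprema of affine functions. Then $\Psi_{\Omega,Z}$ is a supremum of quadratics with leading parts

$$\langle X,(L+Y+\Lambda\Pi)X-X(\Omega-W)\rangle,$$

where $Y,W$ are symmetric, $|Y|\le\omega$ and $|W|\le\omega/4$. Since $L+\Lambda\Pi\succeq(\mu_k+4\omega)I$, each leading part is at least $\omega|X|^2/4$. This proves strong convexity.

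At $U^*$ we have $\pi=0$ by Lemma 4.2, and $\theta\le\mu_k+3\omega/2$ by Lemma 4.3. Its multiplier $\Omega^*$ from Lemma 4.1 is therefore within $\omega/8$ of some $\Omega\in\mathcal O$.

Put $\Delta=X-U^*$ and $N=X^\top X-I$. Comparison with $U^*$ gives $\Psi_{\Omega,Z}(X)\le F^*+2\Lambda\delta^2$. For a lower bound, use Lemma 4.4 with $b=\mu_k+3\omega/2$ and $\gamma=\omega/2$, together with $|\Pi X-Z|^2\ge|\Pi\Delta|^2-2\delta|\Delta|$. The two bounds yield

$$\frac\omega8|N|+\frac\omega4|\Delta|^2\le2\Lambda\delta(|\Delta|+\delta).$$

With $s=\Lambda/\omega\ge4$, it follows that $|\Delta|\le9s\delta$ and $|N|\le160s^2\delta^2$. The nearest point property gives $|U-U^*|\le2|\Delta|\le B\delta$.

Finally, $XX^\top-UU^\top=UNU^\top$, $\|\Omega\|\le\|L\|+5\omega/2$ and $\Lambda\le2\ell$. Hence

$$F(U)\le\Psi_{\Omega,Z}(X)+2\sqrt k\,\ell\,|N|\le F^*+324s^2\sqrt k\,\ell\,\delta^2\le F^*+B^2\delta^2.\qquad∎$$

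**Proof of Theorem 4.3.** We claim that each list $\mathcal L_i$ contains a point $\bar U$ with $|\Pi(\bar U-U^*)|\le2\rho_i$ for some global minimizer $U^*$. This is clear for $i=0$, where $\rho_0=\sqrt k$.

Suppose it holds for $i-1$. Then some grid point of stage $i$ is within $\delta$ of $\Pi U^*$. By Lemma 4.5, some candidate $U$ has $|U-U^*|\le\rho_i$ and $F(U)\le F^*+\rho_i^2$. If the algorithm stops, its output is therefore correct. Otherwise this candidate is not discarded. By maximality, there are $\bar U\in\mathcal L_i$ and an orthogonal $Q$ with $|\Pi(\bar U-UQ)|\le\rho_i$. Since $U^*Q$ is also a minimizer, the claim follows.

Each list element generates $K^{O(rk)}$ convex programs, because its grid has dimension $rk$ and $k\le r$. It remains to bound the sizes of the lists.

(a) The matrices $\Pi U$ with $U\in\mathcal L_i$ are $\rho_i$-separated and have norm at most $\sqrt k$. Thus

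$$\#\mathcal L_i\le(3\sqrt k/\rho_i)^{rk}. \tag{B.5}$$

Summing over the stages proves (a).

(b) Work on the event of Proposition 4.1 with $t=1$. If $2\rho_i^2>\omega/20$, then (B.5) is already $K^{O(rk)}$.

Otherwise, every $U\in\mathcal L_i$ has $F(U)\le F^*+2\rho_i^2$, and hence $\pi(U)\le\sqrt{2/\kappa}\,\rho_i$ by Lemma 4.2. By Proposition 4.1 with $\Gamma=0$, the projectors of the list lie in $K^{O(rk)}$ balls of radius $\lesssim\rho_i$.

Align all list elements in one ball with a fixed one among them. By Lemma A.1(a), their matrices $\Pi U$ lie in a ball of radius $\lesssim\rho_i$ in dimension $rk$. They remain $\rho_i$-separated, by the definition of $d$. So each ball holds $K^{O(rk)}$ list elements, and $\#\mathcal L_i\le K^{O(rk)}$. There are $\lesssim\log(2/\epsilon)$ stages, which proves (b). ∎
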